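\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Covariance estimation from below]{Covariance estimation from below for all distributions with two moments}
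\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine by how much the sample covariance matrix of an i.i.d.\ sample
underestimates the true one. For every distribution on $\R^n$ whose second
moment matrix has norm at most one, the expected one-sided error is given by an
explicit truncated second moment, up to an additive $\e$ and a change of the
sample size by a factor depending only on $\e$. This characterizes the
isotropic distributions for which $O(n)$ samples give any fixed accuracy from
below, and so answers a question of Srivastava and Vershynin for the lower edge
of the spectrum. We also prove the Bai--Yin law for the smallest eigenvalue for
isotropic distributions on the sphere of radius $\sqrt n$, provided that the
values of the squared one-dimensional marginals above some level $o(n/\log n)$
contribute uniformly negligibly to their means. The order of this level is
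optimal. The argument rests on a resolvent estimate whose failure probability
is bounded in terms of the number of nearby eigenvalues, which allows it to be
iterated.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The one-sided covariance estimation problem}

Let $X$ be a random vector in $\R^n$ with finite second moments, let
$X_1,\dots,X_N$ be independent copies of $X$, and put
\[
\Sigma=\E XX^T,\qquad \Sigma_N=\frac1N\sum_{i=1}^N X_iX_i^T .
\]
In least squares regression and in dimension reduction, one often needs to know
only that $\Sigma_N$ is not much smaller than $\Sigma$ in any direction. We
normalize so that $\|\Sigma\|\le1$ and study the one-sided error
\[
\err(N)=\E\,\lmax(\Sigma-\Sigma_N)_+ .
\]
If $X$ is \emph{isotropic}, meaning that $\Sigma=I$, then
$\err(N)=\E(1-\lmin(\Sigma_N))_+$.

Srivastava and Vershynin \cite[Theorem 1.5]{SV} proved that $N=O(n)$ samples
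give $\E\lmin(\Sigma_N)\ge1-\e$ if $X$ is isotropic and its one-dimensional
marginals have bounded moments of some order greater than two. Isotropy alone
is not enough: a random coordinate vector needs $n\log n$ samples. They stated
the open problem of describing the distributions whose covariance can be
estimated from $O(n)$ samples \cite[Section 1.2]{SV}. That problem concerns both
edges of the spectrum. Here we solve it for the lower edge.

Earlier work gives sufficient conditions, mostly of two kinds. Suppose that $X$
is isotropic and that, for every unit vector $u$, almost all of $\E\ip Xu^2$
comes from the event
\begin{equation}\label{RT}
|X|^2\le R,\qquad \ip Xu^2\le T,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Rudelson's theorem \cite{R} and the
matrix Chernoff bound \cite{Tr1} use only $R$, and give $N=O(R\log n)$. The line
of work that followed \cite{SV}, due to Koltchinskii and Mendelson \cite{KM},
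Oliveira \cite{O} and Yaskov \cite{Y} among others, uses only the marginals, and
in these terms it gives $N=O(Tn)$. Tikhomirov \cite{T2} controls both edges under
$2+\e$ moments and a bound on $|X|$. More recently, Tropp \cite{Tr2} compared
$\lmin(\Sigma_N)$ with the smallest eigenvalue of a Gaussian matrix built from
the fourth moments of $X$, which also covers certain sparse distributions. None
of these conditions is necessary.

\subsection{A formula for every distribution}

For $s>0$, define the \emph{lost variance}
\begin{equation}\label{Delta}
\Delta(s)=\max_{1\le k\le n}\ \inf_{\dim F<k}\ \sup_{u\perp F,\ |u|=1}\
\E\ip Xu^2\,\one\Big\{|X|^2>s\ \text{ or }\ \ip Xu^2>\frac{s}{\log(ek)}\Big\},
\end{equation}
where $F$ runs over linear subspaces of $\R^n$. This is a nonincreasing function
of $s$.

\begin{theorem}\label{main}
For every $\e\in(0,1)$ there is a constant $C=C(\e)$ with the following
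property. For all $n,N\ge1$ and every random vector $X$ in $\R^n$ with
$\|\E XX^T\|\le1$,
\[
\Delta(CN)-\e\ \le\ \E\,\lmax(\Sigma-\Sigma_N)_+\ \le\ \Delta(N/C)+\e .
\]
\end{theorem}

\begin{remark}
The theorem says that a sample can lose variance in only two ways. First, a
sample point with $|X|^2\gg N$ can be annihilated by a small change of the
direction $u$. Second, values $\ip Xu^2\gg N/\log(ek)$ occur so rarely that, among
$k$ orthogonal directions, one is likely to see none of them.
\end{remark}

Writing $\Delta_X$ and $\err_X$ to show the dependence on $X$, we obtain at once
the following description.

\begin{corollary}[Linear sample size]\label{linear}
Let $\mathcal X$ be a family of isotropic random vectors, where $X\in\mathcal X$
takes values in $\R^{n(X)}$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\e>0$ there is $K$ such that $\err_X(N)\le\e$ for all
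$X\in\mathcal X$ and $N\ge Kn(X)$.
\item[(ii)] $\sup_{X\in\mathcal X}\Delta_X(Kn(X))\to0$ as $K\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Smallest eigenvalue}

The main step toward Theorem \ref{main} is a bound that locates the lower edge
with the sharp constant.

\begin{theorem}[Smallest eigenvalue]\label{edge}
Let $\|\E XX^T\|\le1$ and $R,T>0$, and put
\[
a=\inf_{|u|=1}\E\ip Xu^2\,\one\{|X|^2\le R,\ \ip Xu^2\le T\}.
\]
Then for every $\e\in(0,1)$ and every $N$,
\[
\P\Big\{\lmin(\Sigma_N)<\big(\sqrt a-\sqrt{R/N}\big)_+^2-\e\Big\}
\le Cn\,e^{-cN/T},
\]
where $C,c>0$ depend only on $\e$.
\end{theorem}

In the situation of \eqref{RT}, this replaces $R\log n$ and $Tn$ by $R+T\log n$.
It also yields the limit law of Bai and Yin \cite{BY} for the smallest
eigenvalue, without independence of the coordinates or bounds on higher moments.

\begin{corollary}[Bai--Yin law]\label{BaiYin}
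Let $X=X^{(n)}$ be isotropic in $\R^n$ and let $n/N\to y\in(0,1)$. Assume that for
every $\delta>0$,
\begin{equation}\label{BYcond}
\sup_{|u|=1}\E\ip Xu^2\,\one\Big\{|X|^2>(1+\delta)n\ \text{ or }\
\ip Xu^2>\frac{\delta n}{\log n}\Big\}\longrightarrow0 .
\end{equation}
Then $\lmin(\Sigma_N)\to(1-\sqrt y)^2$ in probability.
\end{corollary}

For i.i.d.\ coordinates with finite variance this limit is due to Tikhomirov
\cite{T1}, who proved almost sure convergence. The closest earlier result is that
of Chafa\"{\i} and Tikhomirov \cite{CT}. They assume that the variables
$\ip Xu^2$ are uniformly integrable, and they impose a tail condition on the
projections of $X$ of all ranks. Their assumptions imply \eqref{BYcond}, which
allows the variance to sit at any level $o(n/\log n)$.

\subsection{Sampling from sparse distributions}\label{examples}

Let $X$ have independent coordinates, the $i$th being $\pm p_i^{-1/2}$ with
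probability $p_i/2$ each and zero otherwise, where $p_1\le\dots\le p_n$. For unit
$u$ we have $\E\ip Xu^2|X|^2\le n+1/p_1$. If the first $k-1$ coordinates of $u$
vanish, then also $\E\ip Xu^4\le3+1/p_k$. Hence $\Delta(s)\le5N_0/s$, where
\[
N_0=n+\max_{k\le n}\frac{\log(ek)}{p_k},
\]
and $O(N_0)$ samples give any fixed accuracy. This order is correct: if $N\le cN_0$,
then either $N<n$ or, with probability bounded below, some coordinate vanishes
throughout the sample.

Next, let $U$ be any $D\times n$ matrix with orthonormal columns and let
$X=U^T\xi$, where $\xi\in\R^D$ is as above with all $p_i=p$. Then
$\lmin(\Sigma_N)$ is the lower distortion of a sparse random sketch on the range
of $U$. Condition \eqref{BYcond} holds as soon as $np/\log n\to\infty$, because
\[
\E\ip Xu^4\le3+1/p,\qquad \E\ip Xu^2(|X|^2-n)^2\le C(n/p+1/p^2).
\]
For the second bound, fix the support of $\xi$ and separate the two factors by the
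Cauchy--Schwarz inequality and the moment comparison for polynomials in signs.
What remains is an average over $i$ of $\E[(|X|^2-n)^2\mid\xi_i\ne0]$, which is
computed directly. So the sketch attains the Bai--Yin edge on every subspace. See
\cite{DZ} for sparse matrices with independent entries, \cite{BvH} for general
universality bounds with higher powers of $\log n$, and \cite{Tr2} for
injectivity at logarithmic sparsity.

\subsection{Optimality and limitations}

The level $n/\log n$ in \eqref{BYcond} has the optimal order. Indeed, take $U=I$
and $p=(\log n)/(2N)$. Then \eqref{BYcond} holds with any level of larger order,
while $\Sigma_N$ is singular with probability tending to one.

Our results concern a fixed accuracy, and we do not obtain good dependence of the
constants on $\e$. The samples must be independent and identically distributed.
We make no claim about $\lmax(\Sigma_N)$, which may be unbounded under
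condition (ii) of Corollary \ref{linear}; see \cite[Section 1.8]{SV}.

\subsection{The argument: a self-improving resolvent estimate}

The proof in \cite{SV} keeps one soft edge below the whole spectrum and moves it
by rank-one updates. We also use rank-one updates, but we allow eigenvalues below
the edge, and estimate the expected number $\NN(t)$ of those below $t$.

Put $\tau=T/N$. A typical new sample changes the norm of
$(\Sigma_N-t-i\eta)^{-1}v$ by a factor $1+O(\tau/\eta)$. It follows, roughly, that
this norm is too large with probability $e^{-c\eta/\tau}$. This is too weak for a
union bound when $\eta$ is small. However, a failure that first appears at scale
$\eta$ must be caused by eigenvalues within $O(\eta)$ of $t$. Keeping track of
this, we obtain an inequality of the form
\[
\NN(t)\lesssim ne^{-c/\tau}+\sup_{\tau^{2/3}\le\eta\le1}e^{-c\eta/\tau}\,\NN(t+C\eta).
\]
It forces $\NN$ to decay at the rate $c/\tau$ as $t$ moves away from the edge.
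Samples with large marginals enter our identities with a favorable sign and are
simply dropped, which is why higher moments are not needed.

Several tools are borrowed. Moving the spectral parameter in small steps is the
bootstrap used for local laws \cite{ESY,BEKYY}. Our use of the Mecke formula is
close to concentration by size biasing \cite{GG}, and spectral averaging comes
from the theory of localization \cite{SW}. To remove the dimension we split
$\R^n$ into layers of doubly exponential size, following Lata\l a, van Handel and
Youssef \cite{LHY}. The max--min form of \eqref{Delta} is analogous to an
expression of Lata\l a and \'Swi\k{a}tkowski \cite{LS} for norms of Rademacher
matrices.

\subsection{Organization of the paper}

Theorem \ref{edge} is proved in Section \ref{sedge}. The upper bound in Theorem
\ref{main} is derived in Section \ref{slayers}, and the lower bound in Section
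\ref{snecessity}. The Appendix contains the proof of Corollary \ref{BaiYin}.

\section{The lower edge}\label{sedge}

In this section $C,c>0$ depend only on $\e$ and may change from line to line. We
work with a Poisson process $\Xi$ of finite intensity $\mu$ on $\R^n$. Its key
property is the Mecke formula \cite[Theorem 4.1]{LP}: for measurable $f\ge0$,
\begin{equation}\label{Mecke}
\E\sum_{x\in\Xi}f(x,\Xi)=\int\E f(x,\Xi+\delta_x)\,d\mu(x).
\end{equation}

\begin{theorem}[Poisson samples]\label{poisson}
Let $\mu$ be a finite measure on $\{x\in\R^n:0<|x|^2\le y\}$, and let
$B_0\succeq0$ satisfy $B_0+\int xx^Td\mu\preceq I$. Assume that for some $a\ge0$
and $\tau>0$,
\begin{equation}\label{light}
u^TB_0u+\int\ip xu^2\one\{\ip xu^2\le\tau\}\,d\mu\ge a
\qquad\text{for all unit }u\in\R^n .
\end{equation}
Then $S=B_0+\sum_{x\in\Xi}xx^T$ satisfies, for every $\e\in(0,1)$,
\[
\P\{\lmin(S)<(\sqrt a-\sqrt y)_+^2-\e\}\le Cn\,e^{-c/\tau}.
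\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{edge}]
We may assume that $a\ge\e$, so $T\ge\e$. Let $N'$ be an independent Poisson
variable with mean $(1-\e/4)N$. The vectors $X_i/\sqrt N$ with $i\le N'$ and
$0<|X_i|^2\le R$ form a Poisson process. It satisfies the assumptions of Theorem
\ref{poisson} with $B_0=0$, $y=R/N$, $\tau=T/N$ and with $(1-\e/4)a$ in place of
$a$. We have $\Sigma_N\succeq S$ unless $N'>N$, an event of probability at most
$e^{-cN}\le e^{-c\e N/T}$. Since $(\sqrt a-\sqrt y)_+^2$ is $1$-Lipschitz in $a$,
it remains to apply Theorem \ref{poisson} with $\e/2$.
\end{proof}

We turn to Theorem \ref{poisson} and begin with some reductions. We may assume
that $\ell_*:=(\sqrt a-\sqrt y)_+^2\ge\e$, so $y<a\le1$. We use small positive
constants $\kappa,\theta,\eta_0,\tau_0$, chosen in this order, each depending only
on $\e$ and the previous ones. We may assume that $\tau\le\tau_0$.

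We may also assume that $B_0=0$. Indeed, write $B_0=\sum_jb_jb_j^T$ and replace
it by atoms of $\mu$ of mass $M$ at the points $b_j/\sqrt M$. For large $M$ the
assumptions are preserved, and the contribution of these atoms to $S$ tends to
$B_0$ in probability as $M\to\infty$.

Finally, we multiply each point of $\Xi$ by $\sqrt s$, where $s$ is uniform on
$[(1+\kappa)^{-1},1]$, independently for different points. This can only decrease
$S$. From now on $\Xi$ and $S$ refer to the new process. Its intensity $\bar\mu$
satisfies the assumptions of the theorem with $\bar a=a-\kappa$ in place of $a$.

Let $\nu$ be the image of the measure $|x|^2d\mu$ under $x\mapsto\hat x=x/|x|$. Then
\begin{equation}\label{nu}
\int vv^Td\nu(v)\preceq I,\qquad \nu(S^{n-1})\le n,
\end{equation}
and $\nu$ dominates the image of $|x|^2d\bar\mu$. Let $\NN(A)$ be the expected
number of eigenvalues of $S$ in a set $A$, and let $\NN(t)=\NN((-\infty,t])$. Put
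$G(z)=(S-z)^{-1}$. We call a unit vector $v\in\R^n$ \emph{$(z,b)$-regular} if
\[
|v^TG(z)v|\le b\qquad\text{and}\qquad\Re\,v^TG(z)v\ge-\tfrac12 .
\]
Set $\ell=\ell_*-\e/2$ and $\eta_*=\tau^{2/3}$. The next two propositions bound the
irregular directions in terms of the eigenvalues, and the eigenvalues in terms of
the irregular directions.

\begin{proposition}[Irregular directions]\label{directions}
For every $t\in[0,\ell]$ there is $b>0$ with $a/(1+yb)^2\ge t+\e/8$ such that, for
$z=t+i\eta_*$, the quantity
\[
Y(t)=\E\,\nu\big\{v:\ v\text{ is not $(z,b)$-regular, or }|G(z)v|^2>\eta_*^{-1/2}\big\}
\]
satisfies $Y(t)\le e^{C\log^2\tau}\RR(t)$, where
\[
\RR(t)=ne^{-c/\tau}+\sup_{\eta_*\le\eta\le1}e^{-c\eta/\tau}\NN(t+64\eta).
\]
\end{proposition}

\begin{proposition}[Eigenvalue counts]\label{counts}
For every $t\in[0,\ell]$,
\[
\NN([t-\tau,t+\tau])\le e^{-c\eta_*/\tau}\NN(t+\eta_*)+CY(t).
\]
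\end{proposition}

\begin{proof}[Proof of Theorem \ref{poisson}]
Fix a value of $c$ that works in both propositions. Cover $[0,t]$ by $O(1/\tau)$
intervals of radius $\tau$ with centers in $[0,t]$. Since $\RR$ is nondecreasing
and $\eta_*/\tau=\tau^{-1/3}$, for $\tau\le\tau_0$ we get
\[
\NN(t)\le e^{C\log^2\tau}\RR(t)
\le\frac12\Big[ne^{-c/(2\tau)}+\sup_{\eta_*\le\eta\le1}e^{-c\eta/(2\tau)}\NN(t+64\eta)\Big],
\qquad t\in[0,\ell].
\]
Let $\gamma=c/(128\tau)$ and $Q=\sup_{t\ge0}\NN(t)e^{\gamma(\ell-t)}<\infty$. The
expression under this supremum is at most $n$ for $t>\ell$. By the last display it
is at most $(n+Q)/2$ for $t\le\ell$. Hence $Q\le n$, and
$\NN(\ell_*-\e)\le ne^{-\gamma\e/2}$.
\end{proof}

\subsection{Control of the irregular directions}

The following lemma is the only place where the truncation in \eqref{light} is used.

\begin{lemma}[Resolvent at one point]\label{step}
Let $z=t+i\eta$ with $t\in\R$ and $0<\eta\le1$, and write $G=G(z)$. Suppose that
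$0<b\le1/\theta$, $K\ge\theta$ and
\begin{equation}\label{stable}
t+\frac bK+4\theta\le\frac{\bar a}{(1+yb)^2}.
\end{equation}
Then
\[
\E\nu\{|Gv|^2\ge(1+\theta)K\}\le
\frac C{\eta^2}\,\E\nu\{v\text{ is not $(z,b)$-regular}\}
+Ce^{-c\eta/\tau}\,\E\nu\{|Gv|^2>K\}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=12\tau/(\theta^2\eta)$. We may assume that $\zeta\le\theta^2$, since
otherwise $Ce^{-c\eta/\tau}\ge1$ for large $C$. Fix a unit vector $v$ and set
\[
w=Gv,\qquad F=|w|^2,\qquad u=w/|w|,\qquad u'=\eta G\bar u ,
\]
so that $|u'|\le1$. Taking real parts in $w^*(S-z)w=\overline{v^TGv}$ gives
\begin{equation}\label{ward}
\sum_{x\in\Xi}\frac{|x^Tw|^2}F=t+\frac{\Re\,v^TGv}F .
\end{equation}

Given $\Xi$, call $x$ \emph{admissible} if $\hat x$ is regular and
$|x^Tu|^2+|x^Tu'|^2\le2\tau/\theta$. The second condition fails on a set of
$\bar\mu$-measure at most $\theta/\tau$. Write $u=\alpha_1u_1+i\alpha_2u_2$ with
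real unit vectors $u_j$ and $\alpha_1^2+\alpha_2^2=1$. The function
$\sum_j\alpha_j^2\ip x{u_j}^2\one\{\ip x{u_j}^2\le\tau\}$ is at most
$\min(\tau,|x^Tu|^2)$, and its integral is at least $\bar a$. Therefore
\begin{equation}\label{admissible}
\int_{\rm adm}|x^Tu|^2d\bar\mu\ge\bar a-\theta-D,\qquad
D:=\int|x^Tu|^2\,\one\{\hat x\text{ is not regular}\}\,d\bar\mu .
\end{equation}

Let $w_x$ and $F_x$ be the values of $w$ and $F$ after the point $x$ is added to
$\Xi$. By the Sherman--Morrison formula,
\[
w_x=w-\frac{x^Tw}{1+x^TGx}\,Gx,\qquad x^Tw_x=\frac{x^Tw}{1+x^TGx}.
\]
For admissible $x$ we have $\frac12\le|1+x^TGx|\le1+yb$ and
$|Gx|^2=\Im(x^TGx)/\eta\le b/\eta$. Also $w^*Gx=\sqrt F\,x^Tu'/\eta$. Expanding
$|w_x|^2$, we obtain
\begin{equation}\label{change}
\Big|\frac{F_x}F-1\Big|\le\frac{4|x^Tu||x^Tu'|}\eta+\frac{4b|x^Tu|^2}\eta\le\zeta .
\end{equation}

Let $r=\theta/\zeta\ge1/\theta$ and define
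\[
\varphi(s)=\min\Big(\frac s{(1+\theta)K},1\Big)^r,\qquad
\psi(s)=(\varphi(s)-\varphi(K))_+ .
\]
Then $\varphi(K)=(1+\theta)^{-r}\le\min(\frac12,e^{-c\eta/\tau})$. For admissible
$x$, \eqref{change} gives $\varphi(F_x)\ge(1-\theta)\varphi(F)$, and so
\[
\psi(F_x)\ge(1-\theta)\psi(F)-\varphi(K)\one\{F>K\}.
\]
Multiply \eqref{ward} by $\psi(F)$, apply \eqref{Mecke}, and discard the points that
are not admissible. With \eqref{admissible} and \eqref{change}, this yields
\begin{align*}
\E\,\psi(F)\Big(t+\frac{\Re\,v^TGv}F\Big)
&\ge\E\int_{\rm adm}\psi(F_x)\frac{|x^Tu|^2}{(1+\theta)(1+yb)^2}\,d\bar\mu\\
&\ge\E\,\psi(F)\Big(\frac{\bar a}{(1+yb)^2}-3\theta-D\Big)-\varphi(K)\P\{F>K\}.
\end{align*}
By \eqref{stable}, it follows that
\[
\theta\,\E\psi(F)\le\E\,\psi(F)\Big(\frac{\Re\,v^TGv}F-\frac bK\Big)
+\E\,\psi(F)D+\varphi(K)\P\{F>K\}.
\]
If $\psi(F)>0$, then $F>K\ge\theta$. In that case the expression in parentheses is
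nonpositive when $v$ is regular, and it is always at most
$F^{-1/2}\le\theta^{-1/2}$. Since $\psi(F)\ge\frac12$ when $F\ge(1+\theta)K$, we
conclude that
\begin{align*}
\P\{F\ge(1+\theta)K\}\le{}&C\,\P\{v\text{ is not regular}\}
+C\,\E\int|x^TGv|^2\one\{\hat x\text{ is not regular}\}\,d\bar\mu\\
&+Ce^{-c\eta/\tau}\P\{F>K\}.
\end{align*}
Now integrate in $v$. By \eqref{nu}, $\int|x^TGv|^2d\nu(v)\le|x|^2/\eta^2$, and the
lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{directions}]
We move $z$ from the far left to $t+i\eta_0$, and then down to $t+i\eta_*$.

\emph{The path.} Let $a_1=a-2\kappa$, and for $m>0$ put
\[
g(m)=\frac{a_1}{1+ym}-\frac{1+\kappa}m,\qquad
\sigma(m)=mg'(m)=\frac{a_1}{(1+ym)^2}-g(m)\le\frac2m .
\]
For small $\kappa$, the function $g$ increases up to a point $m_*\ge1$, where
\[
g(m_*)=\frac{a_1}{(1+ym_*)^2}=\big(\sqrt{a_1}-\sqrt{(1+\kappa)y}\big)^2\ge\ell_*-\frac\e4 .
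\]
Since $g(\kappa)\le-1/\kappa$, there is $m_1\in(\kappa,m_*)$ with $g(m_1)=t$. For
$m\in[\kappa,m_1]$ we have $\sigma(m)\ge g(m_*)-t$, and therefore
\begin{equation}\label{ranges}
\sigma(m)\ge\e/4,\qquad m\le8/\e,\qquad(1+ym)^{-2}\ge\e/2 .
\end{equation}
The path has two legs, on which we define functions $b(z)$ and $K(z)$:
\[
\begin{array}{llll}
z=g(m)+i\eta_0,&\ \kappa\le m\le m_1:&\quad b=m,&\quad K=1/g'(m);\\[2pt]
z=t+i\eta,&\ \eta_0\ge\eta\ge\eta_*:&\quad b=m_1+2\sqrt{\eta_0},&\quad K=\eta^{-1/2}.
\end{array}
\]
On the first leg, $\kappa^2/2\le K\le32/\e^2$, $b/K=\sigma(m)\le2/\kappa$, and
\[
\Re z+\frac bK=\frac{a_1}{(1+yb)^2}\le\frac{\bar a}{(1+yb)^2}-\frac{\kappa\e}2 .
\]
On the second leg, $b/K\le C\sqrt{\eta_0}$, and $a_1/(1+yb)^2\ge t+\e/8$ by
\eqref{ranges} if $\eta_0$ is small. Thus, for small $\theta$ and $\eta_0$, Lemma
\ref{step} applies at every point of the path with the parameters $b(z)$ and
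$K(z)/(1+\theta)^2$.

\emph{Regularity along the path.} We claim that if $|G(z')v|^2\le K(z')$ at all
points $z'$ preceding $z$, then $v$ is $(z,b(z))$-regular. At the starting point,
$|v^TGv|\le\kappa$ because $S\succeq0$. The derivative of $v^TG(z')v$ has modulus
at most $|G(z')v|^2\le K(z')$. Integrating gives $|v^TG(z)v|\le b(z)$.

For the real part, let $z=t'+i\eta_0$ be on the first leg, and let $\omega$ be the
spectral measure of $S$ at $v$. For $0\le\lambda\le t'$, the integral of
$|\lambda-s-i\eta_0|^{-2}$ over $s\in[g(\kappa),t']$ is at least $1/(2\eta_0)$.
Hence $\omega((-\infty,t'])\le2\eta_0b(z)$. Only this part of $\omega$ contributes
negatively to $\Re\,v^TG(z)v$, so by the Cauchy--Schwarz inequality,
\[
\Re\,v^TG(z)v\ge-\sqrt{2\eta_0b(z)K(z)}\ge-\tfrac14 .
\]
Along the second leg, $v^TGv$ changes by at most $2\sqrt{\eta_0}\le\frac14$. This
proves the claim.

\emph{The recursion.} The resolvent identity gives
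$|G(z)v|\le(1+|z-z'|/\Im z)|G(z')v|$. Also, $\log K$ is $C$-Lipschitz on the first
leg. We can therefore divide the path by points $z_0,\dots,z_L$, including the
corner, with $L\le C\log(1/\tau)$, so that
\[
\frac{|G(z)v|^2}{K(z)}\le(1+\theta)\frac{|G(z_j)v|^2}{K(z_j)}
\qquad\text{for $z$ between $z_j$ and $z_{j+1}$.}
\]
Here a segment uses the functions $b,K$ of the leg that contains it. Call $v$
\emph{$j$-good} if $|G(z_i)v|^2<K(z_i)/(1+\theta)$ for all $i<j$. Such a vector
satisfies $|Gv|^2\le K$ up to $z_j$, so it is $(z_j,b(z_j))$-regular. Let
$Y_j=\E\nu\{v\text{ is not $j$-good}\}$. Then $Y_0=0$ and $Y(t)\le Y_L$. With
$\eta=\Im z_j$, Lemma \ref{step} gives
\begin{equation}\label{recursion}
Y_{j+1}\le C\eta^{-2}Y_j+Ce^{-c\eta/\tau}\,
\E\nu\{v\text{ is $j$-good},\ |G(z_j)v|^2>K(z_j)/2\}.
\end{equation}
If $\eta\ge\eta_0/64$, we bound the last expectation by $n$. Otherwise, let $P$ be
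the spectral projection of $S$ on $[t-64\eta,t+64\eta]$. For a $j$-good vector $v$,
\[
|G(t+i\eta)v|^2\le\eta^{-2}|Pv|^2+2|G(t+64i\eta)v|^2\le\eta^{-2}|Pv|^2+\tfrac14\eta^{-1/2}.
\]
So the vectors counted in \eqref{recursion} satisfy
$|Pv|^2\ge\eta^{3/2}/4\ge\tau/4$. By \eqref{nu}, their expected $\nu$-measure is at
most $4\NN(t+64\eta)/\tau$. In both cases $Y_{j+1}\le C\tau^{-2}(Y_j+\RR(t))$.
Iterating $L$ times completes the proof.
\end{proof}

\subsection{Control of the eigenvalue counts}

We need two classical facts. For a finite positive measure $\omega$ with finite
support in $\R$, write $m_\omega(\lambda)=\int(s-\lambda)^{-1}d\omega(s)$. Boole's
identity \cite{Bo} states that for $r>0$,
\begin{equation}\label{Boole}
\operatorname{Leb}\{m_\omega>r\}=\operatorname{Leb}\{m_\omega<-r\}=\omega(\R)/r .
\end{equation}
Next, let $\omega_x(A)=x^T\one_A(S)x$. The spectral averaging formula states that
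\begin{equation}\label{averaging}
\int_{1/(1+\kappa)}^1x^T\one_A(S+sxx^T)x\,ds
=\operatorname{Leb}\{\lambda\in A:\ -1-\kappa\le m_{\omega_x}(\lambda)\le-1\}.
\end{equation}
Indeed, on the cyclic subspace generated by $x$, the eigenvalues $\lambda(s)$ of
$S+sxx^T$ are the solutions of $m_{\omega_x}(\lambda)=-1/s$. The derivative
$\lambda'(s)$ is the squared inner product of $x$ with the corresponding unit
eigenvector, so \eqref{averaging} is a change of variables.

\begin{proof}[Proof of Proposition \ref{counts}]
Write $\eta=\eta_*$, $z=t+i\eta$ and $h=20\tau/\kappa^2$. Let $A\subset A'$ be closed
intervals centered at $t$, whose radii differ by $h$ and are at most $\eta$. Fix
$\Xi$ and a vector $x$ with $0<|x|^2\le y$ such that $\hat x$ is $(z,b)$-regular and
$|G(z)\hat x|^2\le\eta^{-1/2}$. Put $\beta=\Re\,x^TG(z)x\in[-\frac12,yb]$. Split
\[
m_{\omega_x}=m_{\rm in}+m_{\rm gap}+m_{\rm out}
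\]
according to the parts of $\omega_x$ in $A$, in $A'\setminus A$, and outside $A'$.

We have $\omega_x([t-2\eta,t+2\eta])\le5\eta^2|G(z)x|^2\le5\tau$. If
$|s-t|>2\eta$ and $|\lambda-t|\le\eta$, then
$|(s-\lambda)^{-1}-(s-z)^{-1}|\le4\eta|s-z|^{-2}$. Therefore, for real $\lambda$
within $h/2$ of $A$,
\begin{equation}\label{mout}
|m_{\rm out}(\lambda)-\beta|\le\frac{10\tau}h+\frac{5\tau}\eta+4\sqrt\eta\le\kappa^2 .
\end{equation}

Let $r_1=1+\beta+2\kappa^2$ and $r_2=1+\beta+\kappa-2\kappa^2$. By \eqref{Boole}, the
set $\{-r_2\le m_{\rm in}<-r_1\}$ has measure
$\omega_x(A)(\kappa-4\kappa^2)/(r_1r_2)$. Since $r_1\ge\frac12$, it lies within
$2\omega_x(A)\le h/2$ of $A$. Remove from it the set $\{|m_{\rm gap}|>\kappa^2\}$,
which has measure $2\kappa^{-2}\omega_x(A'\setminus A)$. On what remains,
$-1-\kappa\le m_{\omega_x}\le-1$ by \eqref{mout}. So \eqref{averaging} gives
\begin{equation}\label{lift}
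\frac1\kappa\int_{1/(1+\kappa)}^1x^T\one_{A'}(S+sxx^T)x\,ds
\ge\Big(\frac1{(1+yb)^2}-6\kappa\Big)\omega_x(A)-\frac2{\kappa^3}\,\omega_x(A'\setminus A).
\end{equation}
For all other $x$, inequality \eqref{lift} holds trivially once $|x|^2$ is
subtracted from its right side.

By \eqref{Mecke} and the definition of $\bar\mu$, the expected $\mu$-integral of the
left side of \eqref{lift} is at most
\[
\E\sum_{x\in\Xi}x^T\one_{A'}(S)x=\E\tr S\one_{A'}(S)\le(t+\eta)\NN(A').
\]
Since $aI\preceq\int xx^Td\mu\preceq I$ and $a/(1+yb)^2\ge t+\e/8$, we obtain
\[
(t+\eta)\NN(A')\ge(t+\e/8-6\kappa)\NN(A)-2\kappa^{-3}\NN(A'\setminus A)-Y(t).
\]
Thus $\kappa\NN(A)\le C\NN(A'\setminus A)+Y(t)$, which implies
$\NN(A)\le(1-c)\NN(A')+CY(t)$. Starting from $A=[t-\tau,t+\tau]$, we can iterate this
$\lfloor(\eta-\tau)/h\rfloor\ge c\eta/\tau$ times.
\end{proof}

\section{Removing the dimension}\label{slayers}

In this section we prove the upper bound in Theorem \ref{main}. We split $\R^n$ into
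layers so that, up to a small error, the fluctuation of each sample point is confined
to a bounded number of consecutive layers. Then we apply Theorem \ref{poisson} to each
group of layers.

Fix $\e$ and let $\delta>0$ be small. Below, $C$ is an absolute constant unless marked
otherwise. We write $o(1)$ for a quantity that tends to zero as $\delta\to0$, uniformly
in $n$, $N$ and the law of $X$. We will show that
\begin{equation}\label{goal}
\err(N)\le\Delta(\delta N)+7\e+o(1).
\end{equation}
If $\delta N\le\e$, the term $k=1$ in \eqref{Delta} gives
$\Delta(\delta N)\ge\|\Sigma\|-\e\ge\err(N)-\e$. So we may assume that $N>\e/\delta$.

Let $\mu$ be $(1-\e)N$ times the law of $X/\sqrt N$, restricted to $0<|x|^2\le\delta$.
Put
\[
S=\sum_{x\in\Xi}xx^T,\qquad B_0=I-\Sigma,\qquad B=B_0+\int xx^Td\mu\preceq I,\qquad
a=1-\Delta(\delta N)-2\e .
\]
As in the proof of Theorem \ref{edge}, we can arrange that $\Sigma_N\succeq S$ with
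probability $1-o(1)$. Since $\lmax(\Sigma-\Sigma_N)=1-\lmin(B_0+\Sigma_N)\le1$, the
bound \eqref{goal} will follow from
\begin{equation}\label{goal2}
\P\{\lmin(B_0+S)\ge a-5\e\}=1-o(1).
\end{equation}
We may assume that $a>0$. By \eqref{Delta}, for each $k\ge1$ there is a subspace $H_k$
with $\dim H_k<k$ such that
\begin{equation}\label{Hk}
u^TB_0u+\int\ip xu^2\one\Big\{\ip xu^2\le\frac\delta{\log(ek)}\Big\}d\mu\ge a
\qquad\text{for all unit }u\perp H_k .
\end{equation}
For $k>n$ we take $H_k=\R^n$.

\subsection{The layers}

Let $k_0=\lceil1/\delta\rceil$ and $k_{i+1}=k_i^{13}$ for $i\ge0$. We define increasing
subspaces $F_i$ with $\dim F_i\le3k_i$, and denote the orthogonal projections onto them
by $Q_i$. For $i<0$ put $k_i=1$ and $F_i=\{0\}$. Let $F_0=H_{k_0}$. The \emph{class} of
$x\ne0$ is
\[
i(x)=\min\{i\ge0:\ |Q_ix|^2\ge k_i^{-4}\}.
\]
Once $F_0,\dots,F_i$ are known, so is the matrix
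\[
A_i=\int_{i(x)\le i}xx^Td\mu+\int|Q_ix|^2\,xx^Td\mu .
\]
By Markov's inequality, $\mu\{i(x)=j\}\le3k_j^5$ for $j\le i$, so $\tr A_i\le k_i^5$ for
small $\delta$. Let $F_{i+1}$ be spanned by $F_i$, $BF_i$, $H_{k_{i+1}}$ and the
eigenvectors of $A_i$ with eigenvalues above $k_i^{-8}$. Its dimension is at most
$6k_i+2k_{i+1}\le3k_{i+1}$, and
\begin{equation}\label{far}
w^TA_iw\le k_i^{-8}|w|^2\qquad\text{for }w\perp F_{i+1}.
\end{equation}
Eventually $F_i=\R^n$, so every $x\ne0$ has a finite class. Since $BF_i\subset F_{i+1}$,
the matrix $B$ is block tridiagonal with respect to the layers $F_i\ominus F_{i-1}$.

Let $m=\lceil2/\e\rceil$, and fix one of the $m$ partitions of $\mathbb Z$ into intervals
$J=[p,q]$ of $m$ integers. Put $\Pi_J=Q_{q+1}-Q_{p-2}$. If $i(x)\in J$, we write
\[
x=x_-+x_0+x_+,\qquad x_-=Q_{p-2}x,\quad x_0=\Pi_Jx,\quad x_+=(I-Q_{q+1})x .
\]
Define
\[
S_+=\sum_{x\in\Xi}x_+x_+^T,\qquad \widetilde S=\sum_{x\in\Xi}(x-x_+)(x-x_+)^T,\qquad
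S_J=\sum_{x\in\Xi,\ i(x)\in J}x_0x_0^T .
\]

\begin{lemma}[Localization]\label{local}
We have $\E\|S_+\|\le C\delta$ and
\[
\E\Big\|B_0+\widetilde S-B-\sum_J(S_J-\E S_J)\Big\|\le C\sqrt\delta .
\]
\end{lemma}

\begin{proof}
For a bounded function $f$, write $\widehat f=\sum_{x\in\Xi}f(x)-\int f\,d\mu$. We use
the standard identities \cite[Chapter 12]{LP}
\begin{equation}\label{chaos}
\E\widehat f^{\,2}=\int f^2d\mu,\qquad
\widehat f\,\widehat g=\sum_{x\in\Xi}f(x)g(x)+I_2(f\otimes g),
\end{equation}
where the double Wiener--It\^o integral $I_2$ is linear and satisfies
$\E I_2(h)^2\le2\iint h^2d\mu\,d\mu$.

If $i(x)\in J=[p,q]$ and $i(x')\le q$, then $\ip{x_+}{x'_+}=\ip{x_+}{x'}$. By symmetry
and \eqref{far},
\[
\iint\ip{x_+}{x'_+}^2d\mu\,d\mu\le2\sum_{q\ge0}k_q^{-8}\tr A_q\le C\delta^3 .
\]
The left side is the expected squared Frobenius norm of the off-diagonal part of the Gram
matrix of the vectors $x_+$, $x\in\Xi$. The diagonal entries are at most $\delta$. Hence
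$\E\|S_+\|\le C\delta$. In particular $\|\E S_+\|\le C\delta$, and so
$\|B_0+\E\widetilde S-B\|\le C\sqrt\delta$.

It remains to compare the fluctuations. For $i(x)\in J$ put $x_1=Q_{p-1}x$ and
$x_2=(Q_{q+1}-Q_{p-1})x$. Then
\[
(x-x_+)(x-x_+)^T-x_0x_0^T
=\big[x_1x_1^T-(x_1-x_-)(x_1-x_-)^T\big]+x_2x_-^T+x_-x_2^T .
\]
By the definition of the class, $|x_1|^2\le k_{p-1}^{-4}$, and $x_1=0$ if $p\le0$. Thus
\begin{equation}\label{fourth}
\int|x_1|^4d\mu\le\sum_{i\ge0}k_i^{-4}\cdot3k_i\le C\delta^3 .
\end{equation}
By \eqref{chaos}, the centered sum of the terms in brackets has expected Frobenius norm at
most $C\delta^{3/2}$.

Let $Z$ be the centered sum of the terms $x_2x_-^T$. By \eqref{chaos},
\[
Z^TZ=\sum_{x\in\Xi}|x_2|^2x_-x_-^T+W,\qquad
\E\|W\|_F^2\le2\iint\ip{x_2}{x'_2}^2|x_-|^2|x'_-|^2\,d\mu\,d\mu .
\]
Since $\sum_J\Pi_J\preceq2I$, we have $\int x_0x_0^Td\mu\preceq2I$. From
$x_-=x-x_0-x_+$ we then get $\int x_-x_-^Td\mu\preceq CI$. Together with \eqref{fourth}
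and $|x_-|\le|x_1|$, this shows that the first term of $Z^TZ$ has expected norm at most
$C\delta$.

In the double integral we may assume by symmetry that $i(x)\in J$ and $i(x')\in J'$, where
$J'$ is $J$ or the interval just before it; earlier intervals give $\ip{x_2}{x_2'}=0$. We
may also assume that $p\ge2$. Then $|x'_-|\le|Q_{p-2}x'|$. Moreover,
$\ip{x_2}{x'_2}=\ip w{x'}$ for a vector $w\perp F_{p-1}$ with $|w|\le1$ that depends only
on $x$ and $J'$. By \eqref{far}, the double integral is at most
$C\sum_{i\ge0}k_i^{-8}k_i\le C\delta^7$. Hence $\E\|Z\|^2\le C\delta$.
\end{proof}

\subsection{Combining the layers}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
On the range of $\Pi_J$, consider
\[
T_J=S_J-\E S_J+\Pi_JB\Pi_J
=S_J+\Pi_J\Big(B_0+\int_{i(x)\notin J}xx^Td\mu\Big)\Pi_J .
\]
This space has dimension at most $3k_{q+1}$ and is orthogonal to $H_{k_{p-2}}$. By
\eqref{Hk}, Theorem \ref{poisson} applies to $T_J$ with $y=\delta$ and
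$\tau=\delta/\log(ek_{p-2})$. Put $\lambda=(a-2\e)_+$. If $2\sqrt\delta\le\e$, then
\[
\P\{T_J\not\succeq\lambda\Pi_J\}\le C_\e\,k_{q+1}(ek_{p-2})^{-c_\e/\delta}.
\]
Only intervals with $q\ge-1$ matter, and for them
$k_{q+1}\le\max(k_{p-2},k_0)^{13^{m+2}}$. So these probabilities sum to $o(1)$.

The ranges of $\Pi_J$ and of the next such projection overlap in the range of
$O_J=Q_{q+1}-Q_{q-1}$. Because $B$ is block tridiagonal,
$\sum_J\Pi_JB\Pi_J=B+\sum_JO_JBO_J$. Thus, with probability $1-o(1)$,
\[
B+\sum_J(S_J-\E S_J)=\sum_JT_J-\sum_JO_JBO_J\succeq\lambda I-\sum_JO_J .
\]
The elementary inequality $xx^T\succeq(1-\e)(x-x_+)(x-x_+)^T-\e^{-1}x_+x_+^T$ and Lemma
\ref{local} now give, with probability $1-o(1)$,
\[
B_0+S\succeq(1-\e)\Big(\lambda I-\sum_JO_J\Big)-\e I .
\]
This holds simultaneously for all $m$ partitions with probability $1-o(1)$, and the left
side does not depend on the partition. The average of $\sum_JO_J$ over the partitions is
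$(2/m)I\preceq\e I$. Averaging proves \eqref{goal2}, and hence \eqref{goal}. It remains to
replace $\e$ by $\e/8$ and to take $\delta$ small.
\end{proof}

\section{Necessity}\label{snecessity}

The lower bound in Theorem \ref{main} follows from a more precise estimate.

\begin{proposition}\label{necessity}
If $\|\Sigma\|\le1$ and $K\ge8$, then $\err(N)\ge\Delta(KN)-C/\sqrt K$, where $C$ is an
absolute constant.
\end{proposition}

\begin{proof}
Let $0<d<\Delta(KN)$, let $k$ attain the maximum in \eqref{Delta} for $s=KN$, and put
$\Lambda=\log(ek)$. Write $x=X/\sqrt N$ and $x_i=X_i/\sqrt N$. Choosing vectors one at a
time, we find orthonormal $u_1,\dots,u_k$ with
\begin{equation}\label{lost}
N\,\E\ip x{u_j}^2\one\{|x|^2>K\text{ or }\ip x{u_j}^2>K/\Lambda\}\ge d .
\end{equation}
If $k\ge\sqrt K\,N$, then the $(N+1)$st largest eigenvalue of $\Sigma$ is at least
$d-N/k$. Since $\Sigma_N$ has rank at most $N$, we are done. So assume that
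$\Lambda\le k<\sqrt K\,N$.

\emph{Avoiding the large marginals.} Let $E_j=\{x:|x|^2\le K,\ \ip x{u_j}^2>K/\Lambda\}$.
Put $p_j=\P\{x\in E_j\}$ and $p_{jl}=\P\{x\in E_j\cap E_l\}$. Then
$p_j\le\Lambda/(KN)\le K^{-1/2}$. Each point lies in at most $\Lambda$ of the sets $E_l$, so
$\sum_lp_{jl}\le\Lambda p_j$. Let $\P_j$ be the law of the sample conditioned to avoid
$E_j$, and let $Z_j$ be its density. We have
\[
\E Z_jZ_l=\Big(\frac{1-p_j-p_l+p_{jl}}{(1-p_j)(1-p_l)}\Big)^N
\le e^{4Np_{jl}}\le1+4Np_{jl}\,e^{4\Lambda/K}.
\]
Hence $k^{-1}\sum_jZ_j$ has variance at most $4\Lambda^2(ek)^{4/K}/(Kk)\le C/K$. Let
$M=I-\Sigma+\Sigma_N\succeq0$. Since $1-\err(N)=\E\min(\lmin(M),1)$, we obtain
\begin{equation}\label{mixture}
1-\err(N)\le\max_j\E_j\min(\lmin(M),1)+C/\sqrt K .
\end{equation}

\emph{Annihilating the long vectors.} Fix $j$ and let $u=u_j$. Under $\P_j$ the vectors
$x_i$ are i.i.d., and their law has density at most $1+2/\sqrt K\le2$ with respect to the
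original one. Define
\[
\xi_i=\frac{\ip{x_i}u}{|x_i|^2}\,x_i\,\one\{|x_i|^2>K\},\qquad\xi=\sum_i\xi_i,\qquad w=u-\xi .
\]
Both $\E_j|\xi_i|^2$ and $|\E_j\xi_i|$ are at most $2/(KN)$. So $\E_j|\xi|^2$ and
$\E_j|\xi-\xi_i|^2$ are at most $C/K$. Now
\[
\ip{x_i}w=\ip{x_i}u\one\{|x_i|^2\le K\}-\ip{x_i}{\xi-\xi_i},
\]
and $\xi-\xi_i$ is independent of $x_i$. By \eqref{lost} and the triangle inequality in $L_2$,
\[
(\E_j\,w^TMw)^{1/2}\le
\Big(1-u^T\Sigma u+\Big(1+\frac2{\sqrt K}\Big)(u^T\Sigma u-d)\Big)^{1/2}+\frac C{\sqrt K}.
\]
Thus $\E_j\,w^TMw\le1-d+C/\sqrt K$. Finally,
\[
\min(\lmin(M),1)\le w^TMw+(1-|w|^2)_+\le w^TMw+2|\xi| .
\]
Substituting into \eqref{mixture} gives $\err(N)\ge d-C/\sqrt K$.
\end{proof}

\appendix
\section{Proof of Corollary \ref{BaiYin}}

Fix $\e>0$ and apply Theorem \ref{edge} with $R=(1+\delta)n$ and $T=\delta n/\log n$, where
$\delta$ is small in terms of $\e$. By \eqref{BYcond} we have $a\to1$, so
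$\lmin(\Sigma_N)\ge(1-\sqrt y)^2-2\e$ with probability tending to one.

The opposite bound uses only isotropy. Suppose that, for some $t>(1-\sqrt y)^2$, the
probability $\P\{\lmin(\Sigma_N)>t\}$ stays bounded below along a subsequence. The number of
eigenvalues in $[0,t]$ changes by at most one when a sample point is replaced or removed. By
the Efron--Stein inequality its variance is at most $N$, so its mean is $O(\sqrt N)=o(n)$.

Fix $s\in((1-\sqrt y)^2,t)$ and $z=s+i\eta$ with $0<\eta\le1$. Let $x=X_N/\sqrt N$,
$S'=\Sigma_N-xx^T$ and $q=x^T(S'-z)^{-1}x$. By the Sherman--Morrison formula and symmetry,
\begin{equation}\label{identity}
n+z\,\E\tr(\Sigma_N-z)^{-1}=N\,\E\frac q{1+q}.
\end{equation}
Put $f(\lambda)=\one\{\lambda>t\}/(\lambda-s)$, $q_0=x^Tf(S')x$ and $m=\E\tr f(S')/n$. Then
$0\le m\le1/(t-s)$ and $\E q_0=nm/N$. Also
$\E\tr(\Sigma_N-z)^{-1}=n(m+O(\eta)+o(1))$, where $o(1)$ refers to $n\to\infty$ with $\eta$
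fixed.

Write $q=q'+q''$, where $q'$ comes from the eigenvalues of $S'$ above $t$. Then
\[
\E|q''|=o(1),\qquad\Re\,q'\ge0,\qquad|q'-q_0|\le\frac{\eta\,q_0}{t-s}.
\]
Moreover $|1+q|\ge\eta/|z|$, because $\Im(z(1+q))\ge\eta$. So replacing $q$ by $q_0$ changes
$\E[q/(1+q)]$ by $O(\eta)+o(1)$. Jensen's inequality and \eqref{identity} give
\[
1+sm\le\frac m{1+ym}+O(\eta)+o(1).
\]
Pass to a subsequence along which $m$ converges, and then let $\eta\to0$. The limit $m$ is
positive and satisfies
\[
s\le\frac1{1+ym}-\frac1m\le(1-\sqrt y)^2,
\]
which is a contradiction. \qed

\end{document}
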